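\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}

\begin{document}

\begin{center}
\large \bf Blind zones in source term identification with TV-regularization
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{0.4cm}

{\small {\bf Abstract:}
We ask how far into a domain total variation regularization can see when the source $f$ of
\begin{equation*}
\begin{aligned}
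-\nabla \cdot (\alpha \nabla u) + \beta u &= f \mbox{~in~} \Omega,\\
\alpha \nabla u \cdot \vec{n} +\sigma u &= j \mbox{~on~} \partial\Omega
\end{aligned}
\end{equation*}
is reconstructed, subject to pointwise bounds, from the values of $u$ on $\Gamma\subset\partial\Omega$. Hinze and Quyen proved that finite element reconstructions converge, along subsequences, to a source of least total variation. We show that this limit has a blind zone. Let $\Omega\subset\mathbb{R}^d$, $d\ge3$, be a bounded Lipschitz domain, let the problem be coercive with bounded measurable coefficients and $\beta,\sigma\ge0$, and let $\Gamma$ lie in a ball of radius $r$ about a boundary point. Then every regularized solution and every total variation-minimizing solution is \emph{exactly constant} outside the concentric ball of radius
$$
C\big(r+\Lambda^{1/(d-1)}\big).
$$
The constant $C$ depends only on $\Omega$ and on bounds for the coefficients. The number $\Lambda$ accounts for the pointwise bounds on $f$. It is zero if the reconstruction stays away from them, and for total variation-minimizing solutions it is at most the total variation of the true source divided by its distance from the bounds. Examples on a cube show that both terms of the radius are sharp. The theorem is false for $d=2$: on a certain rectangle, a jump across the whole domain is recovered exactly from an arbitrarily short segment. Nevertheless, for $-\Delta+\beta$ with constant $\beta>0$ and Neumann conditions on a square observed at the bottom, reconstructions with $\Lambda=0$ are independent of the vertical variable in the entire upper half.
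}

\section{Introduction}

Consider a bounded connected Lipschitz domain $\Omega\subset\mathbb{R}^d$, $d\ge2$, and a non-empty relatively open set $\Gamma\subset\partial\Omega$. This paper is concerned with the limits of reconstructing the \emph{source term} $f$ of
\begin{equation}\label{pde}
\begin{aligned}
-\nabla \cdot (\alpha \nabla u) + \beta u &= f \quad\mbox{in}\quad \Omega,\\
\alpha \nabla u \cdot \vec{n} +\sigma u &= j \quad\mbox{on}\quad \partial\Omega
\end{aligned}
\end{equation}
from a measurement $z\in L^2(\Gamma)$ of $g^\dag:=u_{|\Gamma}$.

Our assumptions on the coefficients are those of Hinze and Quyen \cite{HQ}. The matrix $\alpha\in L^\infty(\Omega)^{d\times d}$ is symmetric and uniformly elliptic, $\beta\in L^\infty(\Omega)$ and $\sigma\in L^\infty(\partial\Omega)$ are non-negative with $\essinf\beta+\essinf\sigma>0$, and $j\in H^{-1/2}(\partial\Omega)$ is known. We write $(\cdot,\cdot)_A$ and $\|\cdot\|_A$ for the scalar product and the norm of $L^2(A)$. The form
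$$
a(u,v):=(\alpha\nabla u,\nabla v)_\Omega+(\beta u,v)_\Omega+(\sigma u,v)_{\partial\Omega}
$$
is coercive on $H^1(\Omega)$. The weak solution of \eqref{pde} is therefore $u(f)=Sf+u(0)$, where $a(Sf,v)=(f,v)_\Omega$ for all $v\in H^1(\Omega)$.

Given constants $\underline f<\overline f$, put $F_{ad}:=\{f\in BV(\Omega)~|~\underline f\le f\le\overline f\}$. The method analyzed in \cite{HQ} is
$$
\min_{f\in F_{ad}}J(f),\quad J(f):=\frac12\|u(f)-z\|_\Gamma^2+\rho\, TV(f), \eqno(\mathcal{P})
$$
with $\rho>0$. Its limit problem is
$$
\min_{f\in\mathcal{I}(g^\dag)}TV(f),\quad \mathcal{I}(g^\dag):=\big\{f\in F_{ad}~\big|~u(f)_{|\Gamma}=g^\dag\big\}. \eqno(\mathcal{IP})
$$
We call a solution of either problem a \emph{reconstruction}. Let $f_n$ be piecewise linear finite element solutions of $(\mathcal{P})$ on a polyhedral domain, with mesh size, noise level and $\rho$ tending to zero in a suitable relation. By \cite[Theorem 3.5]{HQ}, a subsequence satisfies
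\begin{align}\label{strict}
\|f_n-f^\dag\|_{L^1(\Omega)}\to0\quad\mbox{and}\quad TV(f_n)\to TV(f^\dag)
\end{align}
for some solution $f^\dag$ of $(\mathcal{IP})$. One would like to improve this statement by showing that $f^\dag$ is the true source, or resembles it, at least for simple piecewise constant sources. We prove that in dimensions $d\ge3$ no such improvement is possible beyond a certain distance from $\Gamma$, and we determine the order of that distance.

The answer must involve the bounds $\underline f,\overline f$, since active bounds carry information. Define the \emph{margin} of $\widehat f\in F_{ad}$ by
$$
M(\widehat f):=\min\big\{\essinf\widehat f-\underline f,~\overline f-\esssup\widehat f\big\}.
$$
For a reconstruction $f$ we set
\begin{align}\label{Lambda}
\Lambda:=\inf_{\substack{\widehat f\in F_{ad}\\ M(\widehat f)>0}}\frac{J(\widehat f)-J(f)}{\rho\, M(\widehat f)}\quad\mbox{for }(\mathcal{P}),\qquad
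\Lambda:=\inf_{\substack{\widehat f\in \mathcal{I}(g^\dag)\\ M(\widehat f)>0}}\frac{TV(\widehat f)-TV(f)}{M(\widehat f)}\quad\mbox{for }(\mathcal{IP}),
\end{align}
with $\inf\emptyset=\infty$. Thus $\Lambda=0$ whenever $f$ has a positive margin. If the data come from a source $\widehat f$ with positive margin and $\|z-g^\dag\|_\Gamma\le\delta$, then
\begin{align}\label{apriori}
\Lambda\le\frac{TV(\widehat f)+\delta^2/(2\rho)}{M(\widehat f)}\quad\mbox{for }(\mathcal{P}),\qquad
\Lambda\le\frac{TV(\widehat f)}{M(\widehat f)}\quad\mbox{for }(\mathcal{IP}).
\end{align}

Let $d\ge3$, and let $\Gamma$ lie in a ball of radius $r$ about a boundary point. We show that every reconstruction is constant outside the concentric ball of radius $C_*(r+\Lambda^{1/(d-1)})$ (see \S\ref{sec:blind}, Theorem \ref{thm:main}). No smoothness of the coefficients and no source condition are required, and $C_*$ is independent of $\Gamma$, the data and $\rho$. In particular, a source with positive margin can solve $(\mathcal{IP})$ for its own data only if it is constant outside the ball of radius $C_*r$. The theorem also gives a lower bound for the finite element error which persists as the mesh size and the noise tend to zero (Corollary \ref{cor:fem}). Neither term in the radius can be reduced by more than a constant factor, even for $-\Delta+1$ on a cube (see \S\ref{sec:sharp}, Theorem \ref{thm:sharp}).

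The restriction $d\ge3$ is necessary too. For $-\Delta+1$ on the rectangle $(-1,1)\times(0,\frac34)$, the steps $b_0+b_1\sign x_1$ are recovered exactly from any boundary neighborhood of the origin. This does not mean that short segments resolve shapes. If the true source is constant near the origin and the bounds are wide enough, the solutions of $(\mathcal{IP})$ converge to such a step as the segment shrinks (see \S\ref{sec:plane}, Theorem \ref{thm:plane}). Finally, we take a square observed at the bottom, which is the geometry of the first experiment in \cite{HQ}. For the Neumann problem for $-\Delta+\beta$ we prove that reconstructions do not depend on the vertical variable in a top layer occupying the fraction $\frac12(1+\Lambda)^{-1/3}$ of the square (Theorem \ref{thm:square}).

It is well known that regularized source estimates are drawn towards the sensors; see \cite{KRBK} for electroencephalography. The closest works on total variation are those of Burger, Elvetun and Nielsen \cite{BEN} and Elvetun and Nielsen \cite{EN}. They exhibit this bias numerically for $-\Delta+1$ on a square, design weights to counteract it, and prove recovery results for the weighted methods. In \cite[\S4.2]{EN} the bias is explained by comparing the curvature of an interface with an adjoint state whose decay is assumed. Chambolle, Duval, Peyr\'e and Poon \cite{CDPP} and Iglesias, Mercier and Scherzer \cite{IMS} use small tails of the dual variable to confine regularized solutions on $\mathbb{R}^2$ to a common ball. They assume a source condition, and their radius depends on the source element. Our passage from small tails to constancy follows their idea, combined with the usual isoperimetric differential inequality. The improved decay of solutions with zero flux goes back to Serrin and Weinberger \cite{SW}, and bounding a multiplier by means of a Slater point is standard in convex optimization. The new ingredient here is that the optimality condition alone forces a decay of the adjoint state which depends on the data only through $\Lambda$ (Lemma \ref{lem:decay}). We are not aware of an earlier proof of a blind zone for this problem, or of its dependence on the dimension.

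We end the introduction with the facts on $BV(\Omega)$ that will be used; see \cite[Chapter 3]{AFP}. As in \cite{HQ}, the total variation is the anisotropic one,
$$
TV(f):=\sum_{i=1}^d|D_if|(\Omega).
$$
It is lower semi-continuous in $L^1(\Omega)$ and satisfies the coarea formula. Each $|D_if|(\Omega)$ is the integral of the variations of $f$ along the lines parallel to the $i$-th axis. Bounded subsets of $BV(\Omega)$ are relatively compact in $L^1(\Omega)$. With $d':=d/(d-1)$, there is a constant $C_\Omega$ such that
\begin{align}\label{sobolev}
\|v\|_{L^{d'}(\Omega)}\le C_\Omega TV(v)\quad\mbox{if $v\in BV(\Omega)$ and $|\{v=0\}|\ge|\Omega|/2$}.
\end{align}
Let $B_t(x)$ denote an open ball and $\Omega_t(x):=\Omega\cap B_t(x)$; the center is omitted when it is the origin. For bounded $v\in BV(\Omega)$ and almost every $t>0$,
\begin{align}\label{cut}
TV(v\chi_{\Omega_t})+TV(v\chi_{\Omega\setminus B_t})\le TV(v)+2\sqrt d\int_{\Omega\cap\partial B_t}|v|\,d\mathcal{H}^{d-1}.
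\end{align}

\section{Preliminaries}

In this section and the next, $C,c>0$ depend only on $\Omega$, the ellipticity constant of $\alpha$, the $L^\infty$-norms of the coefficients and the coercivity constant of $a$. We first record the De Giorgi--Nash--Moser estimates in the form we need.

\begin{lemma}\label{lem:reg}
(i) There is $\gamma\in(0,1)$, with the same dependence as $C$, such that the following holds. Let $x\in\overline\Omega$ and $0<s\le\diam\Omega$. Suppose that $y\in H^1(\Omega)$ satisfies $a(y,v)=(\psi,v)_\Omega$ for all $v\in H^1(\Omega)$ vanishing outside a compact subset of $B_s(x)$, and put
$$
N:=s^{-d/2}\|y\|_{\Omega_s(x)}+s^2\|\psi\|_{L^\infty(\Omega_s(x))}.
$$
If $N<\infty$, then $y$ is continuous on $\overline\Omega\cap B_s(x)$, and
\begin{align}
\sup_{\Omega_{s/2}(x)}|y|&\le CN,\label{sup}\\
\osc_{\Omega_t(x)}y+t^{1-d/2}\|\nabla y\|_{\Omega_t(x)}&\le C(t/s)^\gamma N\quad\mbox{for}\quad0<t\le s/4.\label{osc}
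\end{align}
(ii) We have $S1\ge c$ on $\overline\Omega$.
\end{lemma}

\begin{proof}
Flatten the boundary locally by a bi-Lipschitz map. The Robin term becomes
$$
\int\widetilde\sigma(x')(yv)(x',0)\,dx'=-\int_{x_d>0}\widetilde\sigma(x')\,\partial_d(yv)\,dx
$$
with bounded $\widetilde\sigma$. Hence the even reflection of $y$ solves a uniformly elliptic equation in divergence form with bounded lower order coefficients. After rescaling and covering, the interior estimates \cite[Theorems 8.17 and 8.22]{GT} give \eqref{sup}, and the bound on the oscillation for $t\le s/2$. The bound on the gradient follows by testing with $\eta^2(y-y(x))$, where $\eta$ is a cut-off between $B_t(x)$ and $B_{2t}(x)$.

The function $S1$ is a non-negative supersolution. Since $a(S1,1)=|\Omega|$, we have $(S1,1)_\Omega=a(S1,S1)\ge|\Omega|^2/a(1,1)$. The weak Harnack inequality \cite[Theorem 8.18]{GT}, used with the same reflection on a finite cover of the connected set $\overline\Omega$, gives $(S1,1)_\Omega\le C\inf S1$.
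\end{proof}

We call $w\in H^1(\Omega)$ the \emph{adjoint state} with datum $\phi\in L^2(\Gamma)$ if $a(w,v)=(\phi,v)_\Gamma$ for all $v\in H^1(\Omega)$. In that case
\begin{align}\label{dual}
(w,\psi)_\Omega=(\phi,S\psi)_\Gamma\quad\mbox{for all}\quad\psi\in L^2(\Omega).
\end{align}
For $\lambda\ge0$ let $\mathcal{W}_\lambda$ be the set of adjoint states which satisfy
\begin{align}\label{W}
|(w,\varphi)_\Omega|\le TV(\varphi)+\lambda\|\varphi\|_{L^\infty(\Omega)}\quad\mbox{for all}\quad\varphi\in BV(\Omega)\cap L^\infty(\Omega).
\end{align}
Problem $(\mathcal{IP})$ need not possess a Lagrange multiplier, so we express optimality through a sequence.

\begin{lemma}\label{lem:cert}
Let $f$ be a reconstruction with $\Lambda<\infty$. There exist $\lambda_n\ge0$ with $\limsup_n\lambda_n\le\Lambda$ and $w_n\in\mathcal{W}_{\lambda_n}$ such that
\begin{align}\label{opt}
TV(f)\le TV(g)+\liminf_{n\to\infty}\,(w_n,f-g)_\Omega\quad\mbox{for all}\quad g\in F_{ad}.
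\end{align}
\end{lemma}

\begin{proof}
First let $f$ solve $(\mathcal{P})$. Put $L(f):=\frac12\|u(f)-z\|^2_\Gamma$, and let $w$ be the adjoint state with datum $(z-u(f))/\rho$. By \eqref{dual}, $L'(f)\psi=-\rho(w,\psi)_\Omega$. The optimality of $f$ and the convexity of $TV$ give
\begin{align}\label{optP}
TV(f)\le TV(g)+(w,f-g)_\Omega\quad\mbox{for all}\quad g\in F_{ad}.
\end{align}
Let $\widehat f\in F_{ad}$ have margin $M>0$, and let $\varphi\in BV(\Omega)$ with $\|\varphi\|_{L^\infty(\Omega)}=1$. We insert $g=\widehat f\pm M\varphi$ and use the convexity inequality $\rho(w,f-\widehat f)_\Omega\le L(\widehat f)-L(f)$. This yields
$$
M\big(|(w,\varphi)_\Omega|-TV(\varphi)\big)\le TV(\widehat f)-TV(f)+(w,f-\widehat f)_\Omega\le\frac{J(\widehat f)-J(f)}{\rho}.
$$
Therefore $w\in\mathcal{W}_\Lambda$, and the constant sequence has the required properties.

Now let $f$ solve $(\mathcal{IP})$. Choose a solution $f_n$ of $(\mathcal{P})$ with $z=g^\dag$ and $\rho=1/n$, which exists by the direct method. Let $\lambda_n$ be its number \eqref{Lambda} and $w_n\in\mathcal{W}_{\lambda_n}$ the adjoint state just constructed. We have
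$$
\frac n2\|u(f_n)-g^\dag\|_\Gamma^2+TV(f_n)\le TV(f).
$$
Thus $(f_n)_n$ is relatively compact in $L^1(\Omega)$, hence in $L^2(\Omega)$ by the bounds, and its cluster points lie in $\mathcal{I}(g^\dag)$. Lower semi-continuity implies $TV(f_n)\to TV(f)$. For every $\widehat f\in\mathcal{I}(g^\dag)$ with positive margin, $\lambda_n\le(TV(\widehat f)-TV(f_n))/M(\widehat f)$, so $\limsup_n\lambda_n\le\Lambda$. Finally, $(w_n,f-f_n)_\Omega=n\|g^\dag-u(f_n)\|_\Gamma^2\ge0$ by \eqref{dual}. Hence \eqref{optP} for $f_n$ gives $TV(f_n)\le TV(g)+(w_n,f-g)_\Omega$, and \eqref{opt} follows.
\end{proof}

\section{The blind zone in three and more dimensions}\label{sec:blind}

Our main result reads as follows.

\begin{theorem}\label{thm:main}
Let $d\ge3$. There is a constant $C_*$, depending only on $\Omega$, the ellipticity constant of $\alpha$, the $L^\infty$-norms of $\alpha,\beta,\sigma$ and the coercivity constant of $a$, with the following property. Suppose that $x_0\in\partial\Omega$ and $\Gamma\subset B_r(x_0)$. Let $f$ be any solution of $(\mathcal{P})$ or $(\mathcal{IP})$ with $\Lambda<\infty$. Then $f$ is equal to a single constant almost everywhere in
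$$
\Omega\setminus B_{C_*R}(x_0),\quad\mbox{where}\quad R:=r+\Lambda^{1/(d-1)}.
$$
\end{theorem}

We take $x_0=0$. The proof rests on two lemmas. The first says that the elements of $\mathcal{W}_\lambda$ decay faster than $|x|^{-1}$, the order of the curvature of a sphere of radius $|x|$.

\begin{lemma}\label{lem:decay}
Let $d\ge3$, $\Gamma\subset B_R$ and $w\in\mathcal{W}_\lambda$ with $\lambda\le R^{d-1}$. Then
\begin{align}\label{decay}
|w(x)|\le\frac{C}{|x|}\left(\frac{R}{|x|}\right)^{d-3+\gamma}\quad\mbox{for all}\quad x\in\Omega\setminus B_{24R}.
\end{align}
\end{lemma}

\begin{proof}
We may assume $24R\le\diam\Omega$.

\emph{Step 1: a bound on an annulus.} Put
$$
\zeta(x):=R^{-1}\max\big\{0,\min\{|x|-R,\,4R-|x|\}\big\},\qquad X:=\|\zeta^{d/2}w\|_\Omega.
$$
Then $0\le\zeta\le\frac32$, and $\zeta\ge1$ on $A:=\Omega_{3R}\setminus B_{2R}$. Since $\zeta$ vanishes on $\Gamma$, we have $a(w,\zeta^{2d}w)=0$. As $\beta,\sigma\ge0$, this gives Caccioppoli's inequality
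$$
\|\zeta^d\nabla w\|_\Omega\le CR^{-1}\|\zeta^{d-1}w\|_\Omega\le CR^{-1}X,
$$
and consequently $TV(\zeta^dw)\le CR^{d/2-1}X$. If $\zeta(x)>0$, the ball of radius $R\zeta(x)/2$ about $x$ does not meet $\Gamma$, and $\zeta\ge\zeta(x)/2$ on it. Applying \eqref{sup} on this ball we get $\zeta(x)^d|w(x)|\le CR^{-d/2}X$. We can therefore use $\varphi=\zeta^dw$ in \eqref{W}, and find
$$
X^2=(w,\zeta^dw)_\Omega\le CR^{d/2-1}X+C\lambda R^{-d/2}X\le CR^{d/2-1}X.
$$
It follows that
\begin{align}\label{annulus}
\|w\|_A+R\|\nabla w\|_A\le CR^{d/2-1}.
\end{align}

\emph{Step 2: the flux through the annulus is small.} Let $\eta$ vanish on $B_{2R}$, equal $1$ outside $B_{3R}$, and be affine in $|x|$ in between. For $\psi\in L^2(\Omega)$ and $y:=S\psi$ we have $a(w,\eta y)=0$, so that
$$
(\psi,\eta w)_\Omega=a(y,\eta w)-a(w,\eta y)=\int_A\alpha\nabla\eta\cdot(w\nabla y-y\nabla w).
$$
Put $m:=\int_A\alpha\nabla\eta\cdot\nabla w$. If $y$ is continuous on $\overline\Omega\cap B_{3R}$, then \eqref{annulus} implies
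\begin{align}\label{green}
\big|(\psi,\eta w)_\Omega+m\,y(0)\big|\le CR^{d-3}\Big(\osc_{\Omega_{3R}}y+R^{1-d/2}\|\nabla y\|_{\Omega_{3R}}\Big).
\end{align}
We first choose $\psi=1$. By \eqref{osc} with $s=\diam\Omega$, the right-hand side is at most $CR^{d-3+\gamma}$. By \eqref{W}, $|(1,\eta w)_\Omega|\le TV(\eta)+\lambda\le CR^{d-1}$. Since $(S1)(0)\ge c$, we obtain
\begin{align}\label{flux}
|m|\le CR^{d-3+\gamma}.
\end{align}

\emph{Step 3: decay.} Let $x\in\Omega\setminus B_{24R}$ and $s:=|x|/2$. We now choose $\psi:=w\chi_{\Omega_s(x)}$. It vanishes on $\Omega_s$, and $(\psi,\eta w)_\Omega=\|\psi\|^2_\Omega$. Coercivity and the inequalities of Sobolev and H\"older give, for $y=S\psi$,
$$
\|y\|_{\Omega_s}\le Cs\|y\|_{L^{2d/(d-2)}(\Omega)}\le Cs\|\psi\|_{L^{2d/(d+2)}(\Omega)}\le Cs^2\|\psi\|_\Omega.
$$
Thus Lemma \ref{lem:reg} applies to $y$ on $B_s$ with $N\le Cs^{2-d/2}\|\psi\|_\Omega$ and $t=3R\le s/4$. From \eqref{green} and \eqref{flux} we deduce
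$$
\|\psi\|_\Omega^2\le CR^{d-3}\big(R^\gamma+(R/s)^\gamma\big)s^{2-d/2}\|\psi\|_\Omega\le CR^{d-3+\gamma}s^{2-d/2-\gamma}\|\psi\|_\Omega.
$$
Finally, \eqref{sup} for $w$ on $B_s(x)$ yields $|w(x)|\le Cs^{-d/2}\|\psi\|_\Omega\le CR^{d-3+\gamma}s^{2-d-\gamma}$, which is \eqref{decay}.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\varepsilon_0:=1/(2C_\Omega)$ with $C_\Omega$ from \eqref{sobolev}, and let $T>0$. Suppose that $f\in F_{ad}$ satisfies
\begin{align}\label{almost}
TV(f)\le TV(g)+\varepsilon_0\|f-g\|_{L^{d'}(\Omega)}
\end{align}
for all $g\in F_{ad}$ with $g=f$ on $\Omega_T$. Then $f$ is constant almost everywhere in $\Omega\setminus B_{CT}$.
\end{lemma}

\begin{proof}
Let $b$ be a median of $f$, so that $E:=\{f>b\}$ and $\{f<b\}$ have measure at most $|\Omega|/2$. For $k\in\mathbb{N}$ and $t>T$ put
$$
\theta:=\min\{k(f-b)^+,1\},\qquad\theta_t:=\theta\chi_{\Omega\setminus B_t},\qquad g:=f-\theta_t/k.
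$$
Where $g$ differs from $f$ it lies between $b$ and $f$, so $g\in F_{ad}$. By the coarea formula and the triangle inequality,
$$
TV(f)=TV(f-\theta/k)+TV(\theta)/k,\qquad TV(g)\le TV(f-\theta/k)+TV(\theta\chi_{\Omega_t})/k.
$$
Hence \eqref{almost} gives $TV(\theta)\le TV(\theta\chi_{\Omega_t})+\varepsilon_0\|\theta_t\|_{L^{d'}(\Omega)}$. We combine this with \eqref{sobolev}, \eqref{cut} and $0\le\theta\le\chi_E$. For almost every $t>T$ the result is
$$
2\varepsilon_0\|\theta_t\|_{L^{d'}(\Omega)}\le TV(\theta_t)\le2\sqrt d\,\mathcal{H}^{d-1}(E\cap\partial B_t)+\varepsilon_0\|\theta_t\|_{L^{d'}(\Omega)}.
$$
Let $k\to\infty$. The absolutely continuous function $V(t):=|E\setminus B_t|$ then satisfies
$$
V(t)^{1-1/d}\le C\,\mathcal{H}^{d-1}(E\cap\partial B_t)=-CV'(t)\quad\mbox{for almost every}\quad t>T.
$$
The middle term is at most $Ct^{d-1}$, so $V(T)\le CT^d$. Moreover, $(V^{1/d})'\le-c$ as long as $V>0$. Therefore $V(CT)=0$. The set $\{f<b\}$ is treated in the same way.
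\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $w_n$ and $\lambda_n$ from Lemma \ref{lem:cert}. Since $\Lambda<R^{d-1}$, Lemma \ref{lem:decay} applies to $w_n$ for large $n$. Integrating \eqref{decay} we get
$$
\|w_n\|_{L^d(\Omega\setminus B_{KR})}\le CK^{-\gamma}\quad\mbox{for all}\quad K\ge24.
$$
Fix $K$ so that the right-hand side is at most $\varepsilon_0$. By \eqref{opt} and H\"older's inequality, \eqref{almost} holds with $T=KR$. Lemma \ref{lem:flat} now gives the assertion.
\end{proof}

We next draw the consequence for finite element approximations.

\begin{corollary}\label{cor:fem}
Let $d\ge3$, $x_0\in\partial\Omega$ and $\Gamma\subset B_r(x_0)$. Let $g^\dag=u(\widehat f)_{|\Gamma}$, where $\widehat f\in F_{ad}$ has positive margin, and put
$$
\widehat R:=C_*\Big(r+\big(TV(\widehat f)/M(\widehat f)\big)^{1/(d-1)}\Big),\qquad Z:=\Omega\setminus B_{\widehat R}(x_0).
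$$
Suppose that every subsequence of $(f_n)_n\subset F_{ad}$ has a further subsequence satisfying \eqref{strict} for some solution $f^\dag$ of $(\mathcal{IP})$, as is the case for the discrete minimizers of \cite[Theorem 3.5]{HQ}. Then
$$
\liminf_{n\to\infty}\|f_n-\widehat f\|_{L^1(\Omega)}\ge\min_{b\in\mathbb{R}}\|\widehat f-b\|_{L^1(Z)}
\quad\mbox{and}\quad
\lim_{n\to\infty}\sum_{i=1}^d|D_if_n|\big(\Omega\setminus B_{2\widehat R}(x_0)\big)=0.
$$
\end{corollary}

\begin{proof}
It suffices to consider a subsequence satisfying \eqref{strict}. By Theorem \ref{thm:main} and \eqref{apriori}, $f^\dag$ is constant on $Z$, which gives the first assertion. All the variation of $f^\dag$ lies in the open set $\Omega_{2\widehat R}(x_0)$. Lower semi-continuity on this set and $TV(f_n)\to TV(f^\dag)$ give the second.
\end{proof}

For example, let $\widehat f$ be a multiple of $\chi_E$ with $E\subset Z$ and $|E|\le|Z|/2$. The lower bound then equals $\|\widehat f\|_{L^1(\Omega)}$, so in the limit the computed source is no closer to $\widehat f$ than the zero function is.

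\begin{remark}
The proof of Theorem \ref{thm:main} uses only that $TV$ is a lower semi-continuous semi-norm, comparable to the Euclidean total variation, for which the coarea formula and \eqref{cut} hold. The theorem is therefore also true for the isotropic total variation.
\end{remark}

\section{Sharpness of the radius}\label{sec:sharp}

We now show that reconstructions do extend to the distance allowed by Theorem \ref{thm:main}. In this section constants depend only on $d$.

\begin{theorem}\label{thm:sharp}
Let $d\ge3$, $\Omega=(-1,1)^{d-1}\times(0,2)$, $\alpha=I$, $\beta=1$, $\sigma=0$, $j=0$ and $[\underline f,\overline f]=[-1,1]$. Let $0<r\le\frac14$, $0<\lambda\le1$ and $\Gamma=\partial\Omega\cap B_r$. Then there is a smooth source $\widehat f$ with positive margin and $TV(\widehat f)/M(\widehat f)\le\lambda$ such that, for $g^\dag=u(\widehat f)_{|\Gamma}$, no solution of $(\mathcal{IP})$ is constant on
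$$
\Big\{x\in\Omega~\Big|~\dist(x,\Gamma)>c\big(r+\lambda^{1/(d-1)}\big)\Big\}.
$$
\end{theorem}

\begin{proof}
Put $\ell:=\frac14\lambda^{1/(d-1)}$ and $s:=\max\{r,\ell\}\le\frac14$. Fix a radial function $\vartheta\in C_c^\infty(B_2)$ with $\vartheta=1$ on $B_1$, and define
$$
\widehat u(x):=\varepsilon s\,x_1\vartheta(x/s),\qquad\widehat f:=-\Delta\widehat u+\widehat u,\qquad\varepsilon:=c_0(\ell/s)^{d-1}.
$$
The normal derivative of $\widehat u$ vanishes on $\partial\Omega$, so $\widehat u=S\widehat f$ and $g^\dag=\varepsilon sx_1$. By scaling, $|\widehat f|\le C\varepsilon$ and $TV(\widehat f)\le C\varepsilon s^{d-1}$. We fix $c_0=c_0(d)$ so small that $|\widehat f|\le\frac12$ and $TV(\widehat f)\le\lambda/2$.

Let $\omega$ be a smooth function with integral $1$ and compact support in the unit ball of $\mathbb{R}^{d-1}$, and put $\omega_r(x'):=r^{1-d}\omega(x'/r)$. Let $w$ be the adjoint state with datum $\phi:=-\partial_1\omega_r$. Since $S1=1$, identity \eqref{dual} gives
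\begin{align}\label{moment}
(w,f-b)_\Omega=\varepsilon s\quad\mbox{for all}\quad f\in\mathcal{I}(g^\dag),~b\in\mathbb{R}.
\end{align}
We claim that
\begin{align}\label{dipole}
|w(x)|\le C(r+|x|)^{1-d}.
\end{align}
The decaying fundamental solution $\Phi$ of $-\Delta+1$ satisfies $|\Phi(x)|\le C|x|^{2-d}$ and $|\nabla\Phi(x)|\le C|x|^{1-d}e^{-|x|/2}$. By the method of images, $w$ is the sum of
$$
2\int_\Gamma\Phi(x-\xi)\phi(\xi)\,d\xi=-2\int_\Gamma(\partial_1\Phi)(x-\xi)\,\omega_r(\xi)\,d\xi
$$
and the corresponding integrals over the mirror images of $\Gamma$. These images have distance at least $\frac34$ from $\Omega$, and the second expression shows that their total contribution is bounded. For the displayed term we use the first expression if $|x|<2r$ and the second otherwise. This proves \eqref{dipole}.

Suppose now that a solution $f$ of $(\mathcal{IP})$ equals a constant $b$ where $\dist(x,\Gamma)>D$, with $D<1$. Then $f=b$ for $x_d>D$, so integration along vertical lines gives
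$$
\|f-b\|_{L^1(\Omega)}\le D\,TV(f)\le D\,TV(\widehat f)\le CD\varepsilon s^{d-1}.
$$
Also $|f-b|\le2\chi_{B_{r+D}}$. Inserting each of these bounds in \eqref{moment} and using \eqref{dipole}, we obtain
$$
s\le CD(s/r)^{d-1}\qquad\mbox{and}\qquad\varepsilon s\le C_1(r+D).
$$
Put $K:=\max\{1,2C_1/c_0\}$. If $s\le Kr$, the first inequality gives $D\ge cs$. If $s>Kr$, then $s=\ell$ and $\varepsilon=c_0$, and the second gives $D\ge c_0s/(2C_1)$. Since $5s\ge r+\lambda^{1/(d-1)}$, the theorem follows.
\end{proof}

\section{The planar case}\label{sec:plane}

Throughout this section $d=2$, $\alpha=I$, $\sigma=0$, and $\beta$ is a positive constant. In the plane a dipole on a flat boundary decays exactly like $|x|^{-1}$, which is too slow for the argument of \S\ref{sec:blind}. The conclusion fails as well.

\begin{theorem}\label{thm:plane}
Let $\Omega=(-1,1)\times(0,\frac34)$ and $\beta=1$.

(i) If $\Gamma$ contains the origin, every step $b_0+b_1\sign x_1\in F_{ad}$ is the unique solution of $(\mathcal{IP})$ for its own data.

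(ii) Let $\widehat f\in BV(\Omega)\cap L^\infty(\Omega)$ be constant near the origin. There is $H\ge\|\widehat f\|_{L^\infty(\Omega)}$, depending on $\widehat f$, such that the following holds if $\underline f\le-H$ and $\overline f\ge H$. Let $f_r$ be any solution of $(\mathcal{IP})$ with $\Gamma=(-r,r)\times\{0\}$ and $g^\dag=u(\widehat f)_{|\Gamma}$. Then, as $r\to0$,
$$
f_r\to f_0:=(S\widehat f)(0)+\frac{\partial_1(S\widehat f)(0)}{\tanh1}\sign x_1\quad\mbox{in}\quad L^1(\Omega).
$$
\end{theorem}

A non-constant step with positive margin has $\Lambda=0$, so part (i) shows that Theorem \ref{thm:main} does not extend to $d=2$. Both parts follow from a sharp inequality. To state it, note that $S$ maps $L^p(\Omega)$ continuously into $C^1(\overline\Omega)$ for $p>2$, by even reflection and interior $W^{2,p}$-estimates.

\begin{lemma}\label{lem:step}
In the setting of Theorem \ref{thm:plane}, put $\kappa:=\frac23\tanh1$. Every $f\in BV(\Omega)\cap L^\infty(\Omega)$ satisfies
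$$
|\partial_1(Sf)(0)|\le\kappa\,TV(f).
$$
Equality holds if and only if $f=b_0+b_1\sign x_1$, and then $(Sf)(0)=b_0$ and $\partial_1(Sf)(0)=b_1\tanh1$.
\end{lemma}

\begin{proof}
Let $\widetilde f(x_1)$ be the mean of $f(x_1,\cdot)$. The function $S\widetilde f$ depends only on $x_1$, and its derivative $v$ solves $-v''+v=D\widetilde f$ with $v(\pm1)=0$. Since $\frac34|D\widetilde f|((-1,1))\le|D_1f|(\Omega)$, we get
\begin{align}\label{mean}
|\partial_1(S\widetilde f)(0)|=\left|\int_{(-1,1)}\frac{\sinh(1-|t|)}{2\cosh1}\,dD\widetilde f(t)\right|\le\kappa\,|D_1f|(\Omega).
\end{align}
Equality requires $D\widetilde f$ to be concentrated at $t=0$.

For $0<\varepsilon<1$ let $w$ solve $-\Delta w+w=0$, with Neumann datum $\phi:=\varepsilon^{-2}\chi_{(-\varepsilon,\varepsilon)}\sign x_1$ on the bottom side and zero elsewhere. It is odd in $x_1$. Testing with its negative part on $\{x_1>0\}$ shows that $w\ge0$ there. The function $p(t):=\int_0^{3/4}w(t,x_2)\,dx_2$ is non-negative on $(0,1)$ and satisfies $-p''+p=\phi$ with $p(0)=p'(1)=0$. Hence $p'(t)\le\int_t^1\phi$, and so $p\le\int_0^1t\phi(t)\,dt=\frac12$. Thus $|w|$ has integral at most $\frac12$ on almost every vertical line. On such a line $|f-\widetilde f|$ is bounded by the variation of $f$ along it. Therefore
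$$
|(w,f-\widetilde f)_\Omega|\le\tfrac12|D_2f|(\Omega).
$$
By \eqref{dual}, the left-hand side tends to $|\partial_1(S(f-\widetilde f))(0)|$ as $\varepsilon\to0$. Together with \eqref{mean} this gives
$$
|\partial_1(Sf)(0)|\le\kappa\,|D_1f|(\Omega)+\tfrac12|D_2f|(\Omega).
$$
Now $\tanh1>\frac34$, so $\kappa>\frac12$. The inequality follows, and equality forces $D_2f=0$ and equality in \eqref{mean}, that is, $f$ is a step. Conversely, a step has $TV(f)=\frac32|b_1|$. The stated values at the origin follow from symmetry and the integral in \eqref{mean}, and they give equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
(i) The data determine $(Sf)(0)$ and the tangential derivative $\partial_1(Sf)(0)$. By Lemma \ref{lem:step}, the step with these two values has smaller total variation than any other bounded source with the same two values.

(ii) Put $y:=S(\widehat f-f_0)$. By the choice of $f_0$ and the Neumann condition, $y(0)=0$ and $\nabla y(0)=0$. Near the origin $S\widehat f$ is smooth up to the boundary, while $Sf_0$ is a function of $x_1$ with bounded second derivative. For small $r$ we thus have $|y|\le Cr^2$, $|\nabla y|\le Cr$ and $|D^2y|\le C$ on $\Omega_{2r}$, with $C$ depending on $\widehat f$. Let $\vartheta\in C_c^\infty(B_2)$ be radial with $\vartheta=1$ on $B_1$, put $\vartheta_r:=\vartheta(\cdot/r)$, and define
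$$
v_r:=(-\Delta+1)(\vartheta_ry)=\vartheta_r(\widehat f-f_0)-2\nabla\vartheta_r\cdot\nabla y-y\Delta\vartheta_r.
$$
Then $|v_r|\le C$, $TV(v_r)\le Cr$ and $Sv_r=\vartheta_ry$. For a suitable $H$ it follows that $f_0+v_r\in\mathcal{I}(g^\dag)$, and therefore $TV(f_r)\le TV(f_0)+Cr$.

Any sequence $r\to0$ now has a subsequence along which $f_r$ converges to some $f$ in $L^p(\Omega)$ for all $p<\infty$. We have $TV(f)\le TV(f_0)$, and $Sf$ has the same value and the same tangential derivative at the origin as $Sf_0$. Lemma \ref{lem:step} gives $f=f_0$.
\end{proof}

The edge recovered in Theorem \ref{thm:plane} is perpendicular to $\Gamma$. Our last result shows that on a square no other edges survive near the opposite side, even when the whole bottom side is observed.

\begin{theorem}\label{thm:square}
Let $\Omega=(0,\pi)^2$ and $\Gamma\subset(0,\pi)\times\{0\}$, and let $\beta>0$ be any constant. Every solution $f$ of $(\mathcal{P})$ or $(\mathcal{IP})$ with $\Lambda<\infty$ is independent of $x_2$ in the layer
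$$
\Big\{x\in\Omega~\Big|~x_2>\pi-\frac\pi2(1+\Lambda)^{-1/3}\Big\}.
$$
If $f$ has a positive margin, this layer is the upper half of the square.
\end{theorem}

By separation of variables, every adjoint state has the form
\begin{align}\label{series}
w(x)=\sum_{l\ge0}a_l\cos(lx_1)\cosh\big(\nu_l(\pi-x_2)\big),\qquad\nu_l:=\sqrt{l^2+\beta}.
\end{align}
The series converges in $H^1(\Omega)$, and uniformly for $x_2\ge\pi/2$. We put $t_l:=\pi\nu_l/2$ and $e(t):=t\cosh t-\sinh t$.

\begin{lemma}\label{lem:series}
In the setting of Theorem \ref{thm:square}, every $w\in\mathcal{W}_\lambda$ satisfies
$$
\sum_{l\ge0}\frac{|a_l|}{\nu_l}\,e(t_l)\le0.99\,(1+\lambda).
$$
\end{lemma}

\begin{proof}
Let $w^0$ be the term $l=0$ of \eqref{series}. It has one sign, so \eqref{W} with $\varphi=1$ gives
$$
\|w^0\|_{L^1(\Omega)}=\frac{\pi|a_0|}{\nu_0}\sinh2t_0=|(w,1)_\Omega|\le\lambda.
$$
Since $e(t)\le\frac12\sinh2t$, the term $l=0$ of the sum is at most $\lambda/(2\pi)$.

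For $0<\xi<\pi$ consider
$$
G(\xi):=\int_0^\xi\int_0^{\pi/2}(w-w^0)\,dx_2\,dx_1=\sum_{l\ge1}G_l\sin(l\xi),\qquad G_l=\frac{a_l(\sinh2t_l-\sinh t_l)}{l\nu_l}.
$$
The integral of $w-w^0$ over $(\xi,\pi)\times(0,\frac\pi2)$ equals $-G(\xi)$. Using the characteristic functions of these two rectangles in \eqref{W}, we get $|G(\xi)|\le\min\{\xi,\pi-\xi\}+\frac\pi2+2\lambda$. By Parseval's identity,
\begin{align}\label{parseval}
\Big(\sum_{l\ge1}G_l^2\Big)^{1/2}\le\pi\sqrt{7/6}+2\sqrt2\,\lambda\le3.394+2\sqrt2\,\lambda.
\end{align}
For $l\ge1$ we have
$$
\frac{|a_l|}{\nu_l}\,e(t_l)=l\mu(t_l)|G_l|,\qquad\mu(t):=\frac{t\coth t-1}{2\cosh t-1},\qquad t_l\ge\frac{l\pi}2.
$$

It remains to estimate $l\mu(t_l)$. For $t\ge\pi/2$,
$$
t\coth t-1\le t-1+\frac{\pi}{e^\pi-1}\le t-0.85.
$$
The minimum of $2\cosh t-5.4\,t$ is attained where $\sinh t=2.7$ and exceeds $-3.53$. Hence $2\cosh t-1\ge5.4\,(t-0.85)$, and $\mu(t_1)\le1/5.4<0.186$. For $t\ge\pi$ the numerator of $\mu$ is at least $t-1$ and has derivative at most $1$, while the denominator has logarithmic derivative at least $1$. Thus $(\log\mu)'\le1/(t-1)-1$. It follows that $l\mu(t_l)\le m_l:=l\mu(l\pi/2)$ for $l\ge2$, and that $m_{l+1}\le m_l/2$ for $l\ge5$. Evaluation gives
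$$
m_2<0.195,\qquad m_3<0.101,\qquad m_4<0.04,\qquad m_5<0.014.
$$
Therefore
$$
\sum_{l\ge1}l^2\mu(t_l)^2\le0.186^2+0.195^2+0.101^2+0.04^2+\tfrac43\cdot0.014^2<0.2911^2.
$$
By the Cauchy--Schwarz inequality and \eqref{parseval}, the sum in the lemma is at most
$$
0.2911\,\big(3.394+2\sqrt2\,\lambda\big)+\frac{\lambda}{2\pi}\le0.99\,(1+\lambda),
$$
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:square}]
Let $\varepsilon:=\frac\pi2(1+\Lambda)^{-1/3}$, $U:=(0,\pi)\times(\pi-\varepsilon,\pi)$ and $\tau:=(x_2-\pi+\varepsilon)/\varepsilon$, so that $0<\tau<1$ in $U$. A tilde now denotes the mean over $x_2\in(\pi-\varepsilon,\pi)$. Define $g\in F_{ad}$ by $g:=\widetilde f$ in $U$ and $g:=f$ elsewhere.

By convexity, $|D_1g|(\Omega)\le|D_1f|(\Omega)$. On almost every vertical line, the difference between $\widetilde f$ and the limit of $f$ as $x_2\downarrow\pi-\varepsilon$ is the integral of $1-\tau$ against the derivative of $f$ along the part of the line in $U$. Consequently
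$$
|D_2g|(\Omega)\le|D_2f|(\Omega\setminus U)+\int_U(1-\tau)\,d|D_2f|,
$$
and we obtain
\begin{align}\label{gain}
TV(f)-TV(g)\ge Q:=\int_U\tau\,d|D_2f|.
\end{align}

For $w\in\mathcal{W}_\lambda$ and $x\in U$ put
$$
q(x):=\int_{x_2}^\pi\big(w(x_1,t)-\widetilde w(x_1)\big)\,dt
=\sum_{l\ge0}\frac{a_l}{\nu_l}\cos(lx_1)\Big[\sinh\big((1-\tau)\nu_l\varepsilon\big)-(1-\tau)\sinh(\nu_l\varepsilon)\Big].
$$
The bracket is convex in $\tau$, vanishes at $\tau=0$ and $\tau=1$, and has slope $-e(\nu_l\varepsilon)$ at $\tau=0$. Its modulus is thus at most $\tau e(\nu_l\varepsilon)$. The power series of $e$ shows that $e(t)/t^3$ is increasing, so $e(\nu_l\varepsilon)\le e(t_l)/(1+\Lambda)$. Integrating by parts in $x_2$ and applying Lemma \ref{lem:series}, we find
$$
(w,f-g)_\Omega=(w-\widetilde w,f)_U=\int_Uq\,dD_2f\le0.99\,\frac{1+\lambda}{1+\Lambda}\,Q.
$$
We use this for the sequence of Lemma \ref{lem:cert}. Then \eqref{opt} and \eqref{gain} give $Q\le0.99\,Q$. Hence $Q=0$, and $D_2f=0$ in $U$.
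\end{proof}

\begin{remark}
In the setting of Theorem \ref{thm:square}, no source with positive margin that varies with $x_2$ in the upper half can solve $(\mathcal{IP})$. This excludes, for instance, every disc-shaped inclusion centered in the square whose values lie strictly between the bounds. The numerical test in \cite{HQ} uses such an inclusion, but with a discontinuous $\alpha$ and $\beta=\sigma=0$, and the theorem does not cover that test. We also do not claim that the thickness of the layer in Theorem \ref{thm:square} is optimal.
\end{remark}

\end{document}
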